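# Reinforcement Learning without Distinguishability: An Approximation Scheme for Regular Decision Processes and POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular decision processes are non-Markov decision processes whose dynamics are computed by a finite transducer. They are known to be learnable in polynomial time when the transducer states are easy to reach and to tell apart. We study agents that must be near-optimal on average over the histories they meet, rather than on every history. Our main result is that, for fixed accuracy, discount factor and alphabets, one agent achieves this in *every* regular decision process, in time polynomial in the number of states. The same holds for every finite POMDP, with no observability, mixing or resets. For accuracy $\epsilon$, discount $\gamma$ and $K$ actions, the degree of the polynomial is $\widetilde O(\epsilon^{-\kappa})$, where $\kappa=\max\{2,\,1+\ln K/\ln(1/\gamma)\}$. If sparse noisy parity is hard, this degree is optimal up to logarithmic factors. We also give an average-reward scheme that is polynomial in the span of the bias, provided the hidden state and single transitions each change the bias by a bounded amount.

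## 1 Introduction

The classic polynomial-time guarantees for reinforcement learning (RL) concern Markov decision processes (MDPs) [Kearns and Singh, 2002]. *Regular decision processes* (RDPs) let the dynamics depend on the whole history through a finite transducer [Brafman and De Giacomo, 2019]. Ronca and De Giacomo [2021] showed that RDPs can be learned in polynomial time. Besides the number $n$ of transducer states, their polynomial involves how likely the states are to be reached and how easily they can be distinguished. They also showed that the dependence on distinguishability cannot be removed if noisy parity is hard.

Later algorithms explore more selectively [Ronca et al., 2022], work offline [Cipollone et al., 2023], or use richer tests [Deb et al., 2024]. All keep a distinguishability parameter. For partially observable MDPs (POMDPs), its role is played by observability [Golowich et al., 2022] or filter stability [Kara and Yüksel, 2023]. Other agents need a homing strategy [Even-Dar et al., 2005], assume a finite Markov order [Farias et al., 2010], or pay for the number of candidate environments, which is exponential in $n$ [Lattimore et al., 2013]. This leaves a basic question. *What can an efficient agent achieve if all we know is that its environment has few states?*

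We answer it for the standard discounted regret, which measures suboptimality on average along the agent's own trajectory.

- **An approximation scheme (Theorem 2).** Fix the discount and the alphabets. One agent reaches average loss $\epsilon$ in every RDP or POMDP with $n\ge2$ states in time $n^{\widetilde O(\epsilon^{-\kappa})}$. It does not know $n$ and never resets the environment.
- **A matching lower bound (Theorem 1).** If sparse noisy parity is hard, every efficient agent needs $n^{\widetilde\Omega(\epsilon^{-\kappa})}$ steps, already in RDPs.
- **Long horizons (Theorem 3).** Suppose the average-reward optimality equation has a bounded solution. Fix the accuracy, the number of actions and of outcomes per action, and bounds on how much the hidden state and a single transition can change the bias. Given these bounds, an agent earns near-optimal average reward in time polynomial in $n$, the number of outcomes, and the span of the bias. For MDPs the bound is polynomial in all parameters.

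To our knowledge, these are the first polynomial-time guarantees of this kind that need no condition on how well states can be identified.

Our starting point is a known fact about prediction: short contexts predict a finite-state source almost as well as its state does [Feder et al., 1992]. Sharan et al. [2018] made this quantitative for hidden Markov models and proved computational lower bounds for prediction. Control adds a difficulty. A predictor is accurate only along the trajectory that is generated, whereas an optimal policy may lead elsewhere. The exponent $\kappa$ is the price of checking the alternatives.

Proofs are in the appendix.

## 2 Preliminaries

**Non-Markov Decision Processes.** A *non-Markov decision process* (NMDP) has finite sets of actions $A$, observations $S$, and rewards $R\subseteq[0,1]$. We write $K=|A|\ge2$. An *outcome* is an element $y$ of $Y=S\times R$, and $r(y)$ is its reward. A *trace* is a string in $(AY)^*$, and a *history* is a trace that begins at the start of the interaction. We write $s(x)$ for the last observation of $x$, taking a fixed observation for the empty history.

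A *dynamics function* $\mathbf D$ gives a distribution $\mathbf D(\cdot\mid x,a)$ over outcomes. For a trace $w=a_1y_1\cdots a_jy_j$, let
$$\mathbf D(w\mid x)=\prod_{i=1}^j \mathbf D(y_i\mid xa_1y_1\cdots a_{i-1}y_{i-1},\,a_i).$$
We omit $x$ when it is empty. A history $x$ is *possible* if $\mathbf D(x)>0$. A non-negative function $P$ on traces comes from a dynamics function exactly when it is $1$ on the empty trace and $\sum_yP(way)=P(w)$ for all $w,a$. Hence averages of dynamics functions, seen as functions on traces, are dynamics functions.

**Values.** A *policy* $\pi$ maps histories to distributions over actions. For a discount $\gamma\in(0,1)$, its value $v_\pi(x)$ is the expectation of $(1-\gamma)\sum_{i\ge0}\gamma^ir_i$, where $r_0,r_1,\dots$ are the rewards that follow $x$. Values lie in $[0,1]$. The optimal value is $v_*(x)=\max_\pi v_\pi(x)$.

**Regular Decision Processes.** In an RDP, a finite transducer reads the observations. Its state and the action determine the distribution of the next observation. Together with that observation, they determine the reward. The *degree of determinism* $\eta$ is the least non-zero probability of an observation.

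**MDPs and POMDPs.** In an MDP, $\mathbf D(\cdot\mid x,a)$ depends on $x$ only through $s(x)$. In a POMDP, a hidden state and the action determine the joint distribution of the outcome and the next hidden state. We view a POMDP as the NMDP it induces, so $v_*$ is the value of a controller that knows the model and sees the whole history.

**Conventions.** Numerical inputs are rational. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ln(1/\epsilon)$ and factors that depend on $K$ and $\gamma$.

## 3 PAC-RL on Most Histories

An agent interacts with an unknown NMDP along one infinite trajectory. Ronca and De Giacomo [2021] ask for a policy that is near-optimal on *every* history, and their hardness result uses this requirement.

**Example 1.** An environment proceeds in rounds. It shows $m$ random bits, and a secret parity of them selects one of two actions. For the next $j$ steps, the selected action pays one with probability $3/4$, and the other with probability $1/4$. This is an RDP with $O(m+j)$ states. If $j=1$, acting well on every history means learning a noisy parity. Yet an agent that ignores the bits errs at most once per round. If $j$ is large, the parity matters more, but $O(\log j)$ trials then reveal the selected action with high probability.

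We will see that this is a general phenomenon: hidden information that matters often can be recovered by experiment.

Let $x_t$ be the history after $t$ actions. Let $\pi$ be the policy induced by the agent, that is, the conditional distribution of its next action given the history.

**Definition 1.** The *loss* at time $t$ is $\Delta_t=v_*(x_t)-v_\pi(x_t)$. The agent *reaches accuracy $\epsilon$ and confidence $\delta$ within $T_0$ action steps* if, with probability at least $1-\delta$,
$$\frac1T\sum_{t<T}\Delta_t\le\epsilon\qquad\text{for all }T\ge T_0.$$

The sum is the usual regret for discounted MDPs [He et al., 2021]. The definition is also a finite-time form of weak asymptotic optimality [Lattimore and Hutter, 2011]. Losses are non-negative, so accuracy $\epsilon^2$ makes the agent $\epsilon$-optimal on all but an $\epsilon$ fraction of its histories.

We describe a process by two parameters.

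**Definition 2.** An NMDP is *$(n,b)$-dominated* if, for each observation $s$, there are dynamics functions $B_{s,1},\dots,B_{s,n}$ such that:

1. each of them gives non-zero probability to at most $b$ outcomes after any trace and action;
2. $\mathbf D(w\mid x)\le\sum_iB_{s,i}(w)$ for every trace $w$ and every possible history $x$ with $s(x)=s$.

We write $B_s=\frac1n\sum_iB_{s,i}$. The agent is never given these functions.

**Lemma 1.** *An RDP with $n$ states is $(n,b)$-dominated for $b=\min\{|S|,\lfloor1/\eta\rfloor\}$. A POMDP with $n$ hidden states is $(n,|Y|)$-dominated. An MDP is $(1,|Y|)$-dominated. If the functions $\mathbf D(\cdot\mid x)$, for possible $x$, span a space of dimension $n$, then the process is $(2n,|Y|)$-dominated.*

The last case covers predictive state representations. The difficulty of learning is governed by
$$\kappa=\max\Big\{2,\ 1+\frac{\ln K}{\ln(1/\gamma)}\Big\}.$$

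We begin with the lower bound. A *$k$-sparse noisy parity sample* in dimension $d$ consists of a uniform $k$-subset of the coordinates and a label. The label is the parity of a secret vector on that subset, flipped with probability $\alpha$. The secret is uniform in $\{0,1\}^d$ and is shared by all samples.

**Assumption 1.** There are rational constants $\alpha\in(0,1/2)$ and $c>0$ such that the following holds for every sufficiently large $k$. No randomised polynomial-time algorithm, given $d^{ck}$ samples, distinguishes these labels from uniform labels with error probability at most $1/3$ for all large $d$.

This is the sparse noisy parity assumption; see Alekhnovich [2003] and the discussion in Bangachev et al. [2024]. Known polynomial-time algorithms need about $d^{k/2}$ samples.

Call an agent *efficient* if, given $n$, it computes its $t$-th action in time polynomial in $n$ and $t$. The polynomial may depend arbitrarily on $K$, $\gamma$ and $\epsilon$.

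**Theorem 1.** *Suppose Assumption 1 holds, and fix $K\ge2$ and $\gamma$. There is a function $f(\epsilon)=\widetilde\Omega(\epsilon^{-\kappa})$ such that the following holds for every sufficiently small $\epsilon$. No efficient agent reaches, for all large $n$, accuracy $\epsilon$ and confidence $\delta=\epsilon$ within $n^{f(\epsilon)}$ action steps in every RDP with at most $n$ states. This holds already with $2K$ observations, rewards in $\{0,1\}$, and two possible outcomes per action.*

The proof uses a game whose secret code has only $O(\log(1/\epsilon))$ bits, but costs an uninformed player $\Omega(\epsilon)$ per step for $\widetilde\Omega(\epsilon^{-\kappa})$ steps. The environment announces each code in encrypted form. An optimal policy can decrypt it, and an efficient agent cannot. The encryption is that of Gilbert et al. [2008]. Letting an automaton read the indices of a sparse constraint follows Daniely and Vardi [2021].

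## 4 PAC-RL via Block Prediction

Our algorithm never builds a transducer. It predicts from counts, plans a few steps ahead, and occasionally tolerates actions that look bad.

**Block Prediction.** Time is divided into epochs. Consider an epoch of length $L$, and cut it into blocks of length $\ell$. The *context* of a step is the triple $(s,u,a)$, where $s$ is the last observation before the current block, $u$ is the trace of that block so far, and $a$ is the action. The predictor $P_\ell$ gives outcome $y$ the probability
$$\frac{\#(s,u,a,y)+1}{\#(s,u,a)+|Y|},$$
where $\#$ counts earlier occurrences in the epoch. This rule defines a dynamics function on all traces that may follow the start of the epoch. Since the right block length is unknown, we use
$$P(w)=\frac1L\sum_{\ell=1}^LP_\ell(w).\tag{1}$$

**Lookahead.** For a history $x$ that extends the start of the epoch, write $P(y\mid x,a)$ for the resulting prediction. Let $U_0=0$ and
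$$Q_j(x,a)=\sum_yP(y\mid x,a)\big[(1-\gamma)r(y)+\gamma U_{j-1}(xay)\big],\qquad U_j(x)=\max_aQ_j(x,a).$$
For lookahead depth $h$, the *gap* of an action is $g(x,a)=U_h(x)-Q_h(x,a)\in[0,1]$.

> **Algorithm 1.** *Input:* $A$, $Y$, $\gamma$, $\epsilon$.
>
> 1. Set $h$ and $\lambda$ as in Table 1.
> 2. **for** $L=1,2,\dots$ **do**
> 3. &emsp;Start the predictor (1) with empty counts.
> 4. &emsp;**for** $t=0,\dots,L-1$ **do**
> 5. &emsp;&emsp;Compute the gaps $g(x,\cdot)$ at the current history $x$.
> 6. &emsp;&emsp;Draw $C_t\in\{\lambda,2\lambda,\dots,1\}$ independently, with $\Pr(C_t\ge i\lambda)=1/i$.
> 7. &emsp;&emsp;$C\leftarrow\max\{C_i:\max(0,t-h+1)\le i\le t\}$.
> 8. &emsp;&emsp;Perform an action chosen uniformly from $\{a:g(x,a)\le C\}$.

**Exploration.** Line 6 draws a tolerance, and Line 7 keeps it in force for $h$ steps. The set in Line 8 is never empty, since some action has gap zero.

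Trying an action with probability inversely proportional to its gap is an idea of Abe and Long [1999]. Foster et al. [2021] develop general reductions from decision making to prediction in the episodic setting. Here one tolerance covers a whole sequence of actions. The probability of trying the sequence therefore depends only on its *largest* gap, which is what gives the optimal exponent.

## 5 PAC Analysis

**Theorem 2.** *Fix $K$ and $\gamma$, and let $\epsilon,\delta\in(0,1/2)$. In every $(n,b)$-dominated NMDP, Algorithm 1 reaches accuracy $\epsilon$ and confidence $\delta$ within*
$$\operatorname{poly}\big(|Y|,\ln(1/\delta)\big)\cdot(2n)^{\widetilde O(\epsilon^{-\kappa})\,\ln(Kb)}$$
*action steps. It computes its $t$-th action in time polynomial in $t$ and $(K|Y|)^h$, where $h=O(\ln(1/\epsilon))$.*

For fixed $K$, $\gamma$, $\epsilon$ and $b$, the total time is polynomial in $n$ and $|Y|$. By Lemma 1, this covers all RDPs and POMDPs over fixed alphabets. It also covers RDPs with many observations and a fixed degree of determinism. Under Assumption 1, the best achievable degree over fixed alphabets (with $|S|\ge2K$ and $0,1\in R$) is $\epsilon^{-\kappa}$ up to logarithmic factors.

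| Quantity | Definition |
|---|---|
| $h$ | $\lceil\ln(32/\epsilon)/\ln(1/\gamma)\rceil$ |
| $\lambda$ | largest of $\frac12,\frac14,\dots$ with $24h^2\lambda(1+\ln(1/\lambda))\le\epsilon$ |
| $\Gamma$ | $\max\{1,\gamma K\}^h$ |
| $M$ | $2h^2K\Gamma/(\lambda\epsilon)$ |
| $N_\ell$ | $2\lvert S\rvert\,n\,(Kb)^\ell$ |

*Table 1: Quantities in the analysis of Algorithm 1.*

The analysis has two parts. First, not knowing the hidden state costs the predictor at most $\ln n$ per block.

**Lemma 2.** *Consider an $(n,b)$-dominated NMDP and an epoch of length $L$ that starts at a possible history $x_0$. For every $\ell\le L$ and every trace $w$ of length $L$,*
$$\ln\frac{\mathbf D(w\mid x_0)}{P(w)}\le\frac{2L\ln n}{\ell}+2|Y|N_\ell\ln(L+1).$$

Second, the exploration rule turns any good predictor into a good controller. This part holds in every NMDP.

**Lemma 3.** *Run Lines 4–8 from a possible history $x_0$, with any positive dynamics function $P$ as the predictor. Suppose $\ln(\mathbf D(w\mid x_0)/P(w))\le\beta$ for all traces $w$ of length $L$. Then the expected average loss in the epoch, given $x_0$, is at most*
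$$\frac hL+4\gamma^h+3h^2\lambda\Big(1+\ln\frac1\lambda\Big)+\frac{h^2K\Gamma}{4\lambda}\cdot\frac\beta L.$$

The last term is at most $\epsilon/8$ when $\beta/L\le1/M$, and $M=\widetilde O(\epsilon^{-\kappa})$. By Lemma 2, blocks of length about $4M\ln n$ achieve this once the epoch is long compared with $N_\ell$. The block length is logarithmic in $n$, so $N_\ell$ is polynomial in $n$.

Lemma 3 also shows that the obstacle in Theorem 1 is computational. In an RDP, one can average the counting predictor over all $n$-state transducers and start states, using state–action pairs as contexts. The counting bound in the proof of Lemma 2 then gives $\beta=O(nK|Y|\ln(n(L+1)))$. With exponential computation, a number of action steps polynomial in $n$, $|Y|$, $\epsilon^{-\kappa}$ and $\ln(1/\delta)$ therefore suffices.

## 6 Exploiting a Bounded Value of Memory

The degree in Theorem 2 is exponential in the horizon $1/(1-\gamma)$, and Theorem 1 says that this is unavoidable in general. In MDPs, however, long horizons cost only a polynomial factor. We now show that the same is true whenever the hidden state and single transitions have a bounded effect on value.

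We use undiscounted rewards. Assume there are a number $\bar r$ and a *bias* function $\phi$ from possible histories to $[0,H]$, with $H\ge1$, such that
$$\bar r+\phi(x)=\max_a\sum_y\mathbf D(y\mid x,a)\,[r(y)+\phi(xay)].\tag{2}$$
This holds, for instance, in every RDP whose transducer states form a weakly communicating MDP [Puterman, 1994]. By (2), $\bar r$ is the optimal average reward, and no policy earns more than $\bar rT+H$ in expectation over $T$ steps.

**Definition 3.** The *value of memory* is at most $\omega$ if $|\phi(x)-\phi(x')|\le\omega$ for all possible $x,x'$ with $s(x)=s(x')$. The *jump* is at most $\Lambda$ if $|\phi(xay)-\phi(x)|\le\Lambda$ for all possible $xay$.

Both quantities are at most $H$, and they can be much smaller. In a large maze, $H$ can grow with the distances in the maze, while a hidden variable or one wrong move may be worth only a few units of reward.

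**Theorem 3.** *Consider an $(n,b)$-dominated NMDP that satisfies (2), with value of memory at most $\omega$ and jump at most $\Lambda$. For $\epsilon,\delta\in(0,1/2)$, let*
$$h=\max\{1,\lceil12\omega/\epsilon\rceil\},\qquad \ell=h\cdot\max\Big\{1,\Big\lceil\Big(\frac{31(1+\omega+\Lambda)}{\epsilon}\Big)^3K^h\ln n\Big\rceil\Big\}.$$
*There is a number*
$$T_1=\operatorname{poly}\big(H,\,|Y|,\,n,\,(Kb)^\ell,\,1/\epsilon,\,\ln(1/\delta)\big)$$
*such that Algorithm 2, given these parameters and started at any possible history, earns at least $(\bar r-\epsilon)T_1$ in $T_1$ steps with probability at least $1-\delta$. It uses $\operatorname{poly}(T_1,|Y|)$ arithmetic operations, counting exponentials.*

For fixed $K,b,\omega,\Lambda,\epsilon$, this is polynomial in $n$, $|Y|$ and $H$. In an MDP with a bias that depends only on the current state, $n=1$ and $\omega=0$. Then $\ell=1$, and the bound is polynomial in all parameters. Restarting the algorithm every $T_1$ steps gives expected long-run average reward at least $\bar r-\epsilon-\delta$.

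A *block policy* chooses $\ell$ actions using only private randomness and the trace of the current block. Let $\Phi(s)$ be the infimum of $\phi$ over possible histories that end in $s$, or zero if there are none. The key step is that one block policy works for all of those histories.

**Lemma 4.** *Under the hypotheses of Theorem 3, each observation $s$ has a block policy $\pi_s$ with the following property. From every possible history that ends in $s$,*
$$\mathbb E\Big[\sum_{i<\ell}r_i+\Phi(s')-\Phi(s)\Big]\ge\ell\,(\bar r-\epsilon/4),$$
*where $s'$ is the last observation of the block.*

The agent can therefore treat the hidden state as an adversary and compete with $\pi_s$.

**Lemma 5.** *Consider an $(n,b)$-dominated NMDP, and let $\xi,\delta'\in(0,1)$. There are $m=\operatorname{poly}(N_\ell,1/\xi,\ln(2/\delta'))$ and a block learner, using $\operatorname{poly}(m,|Y|)$ operations, with the following guarantee. Suppose it controls up to $m$ blocks, each starting from a possible history that ends in $s$. Block $k$ has a payoff $X_k\in[0,1]$, given by a function of its trace that is fixed when the block starts. Fix a block policy $\pi$, and let $f_k(\pi)$ be the expected payoff it would obtain in block $k$. Then the probability that all $m$ blocks occur and*
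$$\sum_kX_k<\sum_kf_k(\pi)-\xi m$$
*is at most $\delta'$.*

Set $\zeta=\epsilon/(4H)$, $\xi=\zeta\epsilon/4$ and $\delta'=\delta\zeta\epsilon/(22|S|)$. Take $m$ from Lemma 5, and let $T_1=\lceil20m\ell|S|/(\zeta\epsilon)\rceil$.

> **Algorithm 2.** *Input:* $A$, $Y$, $n$, $b$, $H$, $\omega$, $\Lambda$, $\epsilon$, $\delta$.
>
> 1. For each $s\in S$, set $V(s)\leftarrow1$ and start a block learner.
> 2. **repeat** until $T_1$ actions have been performed:
> 3. &emsp;Let $s$ be the last observation, and let its learner control one block.
> 4. &emsp;Let $G$ be the block's average reward and $s'$ its last observation.
> 5. &emsp;Give the learner the payoff $X=\zeta G+(1-\zeta)V(s')$.
> 6. &emsp;If it has completed $m$ blocks, with mean payoff $\bar X$, set $V(s)\leftarrow\min\{V(s),\bar X+\xi\}$ and restart it.

Running an adversarial learner at each state under optimistic values is the idea of V-learning [Bai et al., 2020]. The batched update comes from delayed Q-learning [Strehl et al., 2006]. Lemma 4 is what makes these ideas apply without the Markov assumption.

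## 7 Discussion

For fixed accuracy, discount and alphabets, the number of states alone bounds the time needed to act well on average. Reachability and distinguishability play no role.

**Example 2.** In the grid of Ronca and De Giacomo [2021], the last observation gives the agent's column, and one hidden bit selects the enemies' probabilities. The process is $(2,2)$-dominated. For fixed $\gamma$ and $\epsilon$, Algorithm 1 takes time polynomial in the length of the grid, however close the two sets of probabilities are.

Our results are consistent with the hardness theorem of that paper. Its algorithm is near-optimal on every history and is polynomial in $1/\epsilon$ and $1/(1-\gamma)$. Theorem 2 has neither property, and its degree is too large for practical use at discounts close to one. Theorem 1 shows what an assumption such as distinguishability is needed for: it removes the accuracy and the horizon from the exponent.

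Definition 1 compares the agent with the optimum on the histories it reaches. An irreversible mistake is therefore charged only around the time it is made. Theorem 3 compares total rewards, at the price of assumption (2). Agents with a fixed state representation have guarantees that include a residual loss proportional to its distortion [Dong et al., 2022]. In Theorem 3, the value of memory affects only the running time. We have not shown that the exponent in Theorem 3 is optimal.

## Appendix A: Proofs

Symbols introduced in a proof are local to it. We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and the following form of the Azuma–Hoeffding inequality. Suppose that, given the past, the $i$-th of a sequence of variables lies in an interval of length $l_i$. Then their sum exceeds the sum of their conditional means by $z$ with probability at most $\exp(-2z^2/\sum_il_i^2)$. The same bound holds for the lower tail.

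### A.1 Proof of Lemma 1

In an RDP, let $B_{s,i}$ be the dynamics started from transducer state $i$. Then $\mathbf D(\cdot\mid x)$ is one of these functions. Each state and action allow at most $1/\eta$ observations, and the observation determines the reward.

In a POMDP, let $B_{s,i}$ be the dynamics started from hidden state $i$. Then $\mathbf D(\cdot\mid x)$ is a convex combination of them. In an MDP, take the dynamics started from $s$.

For the last claim we use a barycentric spanner [Awerbuch and Kleinberg, 2004]. Choose $n$ traces whose values determine each function in the span. This identifies the functions $\mathbf D(\cdot\mid x)$ with a bounded spanning subset of $\mathbb R^n$. Choose $n$ members whose determinant has at least half the supremum absolute value. By Cramer's rule, every member is a combination of them with coefficients in $[-2,2]$. They are non-negative, so listing each of them twice gives the required functions. ∎

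### A.2 Proof of Theorem 1

**Games.** A *game* has a finite set $Z$ of codes and lasts $W$ steps. At each step it emits a bit, which is also the reward. The distribution of the bit depends on the code $z$, the transcript $u$ of the game so far, and the action.

Let $V_z(u)$ be the optimal value of the rest of the game for a player who knows $z$. It is normalised as in Section 2 and is zero at the end. The *cost* of action $a$ is
$$G_z(u,a)=V_z(u)-\mathbb E\big[(1-\gamma)r+\gamma V_z(uar)\big]\in[0,1].$$

**Lemma 6.** *For every sufficiently small $\epsilon$, there is a game with $W=\widetilde\Omega(\epsilon^{-\kappa})$ and $\ln|Z|=O(\ln(1/\epsilon))$ such that the following holds. If $z$ is uniform and the player sees only the transcript, its expected total cost is at least $16\epsilon W$.*

*Proof.* We give one game for each term in the definition of $\kappa$.

*A bandit.* Let $\nu=64\epsilon/(1-\gamma)\le1/4$ and $W=\lfloor1/(12\nu^2)\rfloor$. The code is one of two actions. That action emits one with probability $1/2+\nu$, and all others do so with probability $1/2$. An action other than the code costs $(1-\gamma)\nu$.

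Each step adds at most $16\nu^2/3$ to the KL divergence between the transcripts under the two codes. Their total variation distance is therefore at most $1/2$. So at each step the player misses the code with probability at least $1/4$. Its expected cost is at least $(1-\gamma)\nu W/4=16\epsilon W$, and $W=\Omega(\epsilon^{-2})$.

*A lock.* Let $h$ be the largest integer with
$$\frac{(1-\gamma)\gamma^h}{4(h+1)}\ge16\epsilon.$$
Put $Z=A^h$, $J=\lfloor K^h/2\rfloor$ and $I=\lfloor J\gamma^{-h}\rfloor$. The game consists of $I$ attempts of $h+1$ steps each. In an attempt, the player first types a word of $h$ actions, which emit zero. It then either *bets*, using a designated action, or *passes*, using any other. A bet emits one exactly if the word is $z$. A pass emits a fair bit.

For an informed player, attempts do not affect each other. The first wrong symbol of a word costs at least $(1-\gamma)\gamma^h/2$, and a bet on a wrong word costs $(1-\gamma)/2$.

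Fix the player's coins and the bits emitted by passes. Consider the *null run*, in which every bet loses. It does not depend on $z$, and the true run agrees with it until the first bet on $z$. There are two cases.

- The null run has at least $J$ bets. With probability at least $1/2$, none of the first $J$ is on $z$. The cost is then at least $J(1-\gamma)/2\ge I(1-\gamma)\gamma^h/2$.
- The null run has at most $J-1$ bets. Fix an attempt. With probability at least $1/2$, the code is neither a word bet on in the null run nor the word it types in this attempt. The attempt then costs at least $(1-\gamma)\gamma^h/2$.

In both cases the expected cost is at least $I(1-\gamma)\gamma^h/4\ge16\epsilon W$, where $W=(h+1)I$. By the choice of $h$, we have $h=O(\ln(1/\epsilon))$ and $\gamma^{-h}=\widetilde\Omega(1/\epsilon)$. Hence
$$W=\Omega\big((K/\gamma)^h\big)=\widetilde\Omega\big(\epsilon^{-1-\ln K/\ln(1/\gamma)}\big).\qquad∎$$

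**The RDP.** Fix $\epsilon$ and this game. Encode each code in binary, and repeat every bit $O(\ln(1/\epsilon))$ times. By Hoeffding's inequality, majority decoding under independent noise of rate $\alpha$ then recovers the code with probability at least $1-\epsilon$. Let $q=O(\ln^2(1/\epsilon))$ be the length of an encoding. Put
$$k=\lceil W/q\rceil,\qquad f(\epsilon)=ck/6=\widetilde\Omega(\epsilon^{-\kappa}).$$
For small $\epsilon$, we have $W\ge q$, and $k$ is large enough for Assumption 1. All these quantities are now constants.

Let $m$ be a large multiple of $q$, and let $F_1,\dots,F_k:\{0,1\}^m\to\{0,1\}^m$ be arbitrary tables. Each observation consists of the action just performed and one emitted bit. The environment repeats the following round.

1. It emits $km$ uniform bits, read as indices $i_1,\dots,i_k\in\{0,1\}^m$. The *pad* is $F_1(i_1)\oplus\dots\oplus F_k(i_k)$, cut into $m/q$ pieces of length $q$.
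2. For each piece in turn, it draws a uniform code $z$ and $q$ independent noise bits of rate $\alpha$. It emits the *ciphertext*, which is the XOR of the encoding of $z$, the piece, and the noise. It then plays the game with code $z$.

Rewards are zero outside games. A round has $km+m+mW/q\le4mW/q$ steps, so games occupy at least a quarter of it.

This process is an RDP. The code and noise of each game are drawn afresh. Hence the distribution of the next bit, given the history, is determined by the action and by:

- the position in the round;
- the partly read index;
- the XOR of the table entries selected so far;
- the observations since the current ciphertext began.

A transducer can update these four items from the observations. They take at most $(4mW/q)\,2^{2m}(2K)^{q+W}$ values, which is at most $n:=2^{3m}$ for large $m$.

Let $G_t$ be the cost of the agent's action at time $t$, with $G_t=0$ outside games.

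**Lemma 7.** *For all tables, agents and times $t$, we have $\mathbb E\Delta_t\ge\mathbb EG_t-\epsilon$.*

*Proof.* Let $v^\circ_t$ be the optimal value at time $t$ for a player who is told all the codes. It is the suitably discounted sum of the values $V_z$ of the current and later games. Given the codes, the agent's action at time $t$ forfeits $G_t$ of this value, and later actions cannot recover it. Thus
$$\mathbb Ev_\pi(x_t)\le\mathbb Ev^\circ_t-\mathbb EG_t.$$

Now consider the policy that takes over at time $t$, removes the pad from each ciphertext, decodes by majority, and plays optimally for the decoded code. For fixed tables, it is a function of the history. Condition on the codes and the noise. A correctly decoded game contributes to its expected return what it contributes to $v_t^\circ$. A wrongly decoded game loses at most the total weight $(1-\gamma)\sum_i\gamma^{i-t}$ of its steps $i\ge t$. These weights sum to at most one, and each game is wrongly decoded with probability at most $\epsilon$. Hence $\mathbb Ev_*(x_t)\ge\mathbb Ev^\circ_t-\epsilon$. ∎

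**The reduction.** Suppose an efficient agent contradicts the theorem. Let $N=\lceil n^{f(\epsilon)}\rceil=\lceil2^{ckm/2}\rceil$. A *wide sample* consists of uniform indices $i_1,\dots,i_k$ and an $m$-bit label. It is *real* if the label is the pad with independent noise of rate $\alpha$, and *ideal* if the label is uniform.

Given $N$ wide samples, a polynomial-time test simulates the agent for $N$ rounds, using one sample per round. It draws the codes itself, and forms each ciphertext as the XOR of the encoding and a piece of the label. It accepts with probability equal to the average of the $G_t$, which it can compute because it knows the codes.

On real samples, the test simulates the RDP exactly. The expected average loss is at most $\epsilon+\delta=2\epsilon$. By Lemma 7, the test accepts with probability at most $3\epsilon$.

On ideal samples, each code is independent of everything the agent has seen before its game starts. By Lemma 6, the test accepts with probability at least $16\epsilon/4=4\epsilon$.

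It remains to pass from wide samples to ordinary ones. Given a dimension $d$, let $m$ be the largest multiple of $q$ with $k2^m\le d$. Fix $k$ disjoint groups of $2^m$ coordinates, and keep only the samples with one coordinate in each group. A sample is kept with probability at least $(k2^q)^{-k}$, a constant. A kept sample is a wide sample with a one-bit label.

For $0\le j\le m$, let $\mathcal H_j$ be the distribution of $N$ wide samples whose first $j$ label bits are real, for uniformly random tables, and whose other label bits are uniform. Let $p_j$ be the probability that the test accepts on $\mathcal H_j$. Since $p_0-p_m\ge\epsilon$, some $j$ has $p_{j-1}-p_j\ge\epsilon/m$. Each $\mathcal H_j$ can be sampled in polynomial time. With probability at least $0.99$, we can therefore estimate all $p_j$ to within $\epsilon/(10m)$, and find a $j$ whose estimated difference is at least $0.8\epsilon/m$.

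Take a batch of $N$ kept samples. Add to their labels the parities of a fresh uniform secret, use the result as label bit $j$, and generate the other bits as in $\mathcal H_j$. If the input labels are noisy parities, this is a draw from $\mathcal H_j$, whatever their secret. If they are uniform, it is a draw from $\mathcal H_{j-1}$. Disjoint batches give independent draws.

With $O(m^2/\epsilon^2)$ batches, we estimate the acceptance probability to within $\epsilon/(10m)$ with probability at least $0.99$. Choosing the nearer of the estimates of $p_{j-1}$ and $p_j$ then identifies the case. With probability at least $0.99$, the procedure uses $O(m^2N)$ input samples, which is less than $d^{ck}$ for large $d$. This contradicts Assumption 1. ∎

### A.3 Proof of Lemma 2

Assume $\mathbf D(w\mid x_0)>0$, since otherwise there is nothing to prove. Every context $(s,u,a)$ that occurs in $w$ has $B_s(u)>0$. There are at most $n(Kb)^j$ such traces $u$ of length $j$. So the number of contexts is at most
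$$|S|\,K\sum_{j<\ell}n(Kb)^j\le N_\ell.$$

Suppose a context occurs $m\le L$ times, and is followed $m_y$ times by outcome $y$. The product of the probabilities that $P_\ell$ assigns at these steps is
$$\binom{m+|Y|-1}{|Y|-1}^{-1}\frac{\prod_ym_y!}{m!}\ \ge\ (L+1)^{-|Y|}\prod_yp(y)^{m_y}$$
for every distribution $p$ on $Y$. The inequality holds because the binomial coefficient is at most $(m+1)^{|Y|}$, and a multinomial probability is at most one.

Apply this with $p=B_s(\cdot\mid u,a)$ and multiply over contexts. The factors $p(y)$ regroup into one factor $B_s(u')$ for each block $u'$ of $w$, including a final incomplete block. By domination, each such factor is at least $1/n$ times the true conditional probability of its block. Thus
$$P_\ell(w)\ge(L+1)^{-|Y|N_\ell}\;n^{-\lceil L/\ell\rceil}\;\mathbf D(w\mid x_0).$$
The claim follows from $P\ge P_\ell/L$ and $\lceil L/\ell\rceil\le2L/\ell$. ∎

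### A.4 Proof of Lemma 3

Count time from the start of the epoch, and condition on $x_0$. Write $U=U_h$. Let $e(x,a)$ be the total variation distance between $\mathbf D(\cdot\mid x,a)$ and $P(\cdot\mid x,a)$. Write $e_t$ and $g_t$ for this error and the gap at time $t$. The chain rule for KL divergence and Pinsker's inequality give
$$\sum_{t<L}\mathbb Ee_t^2\le\frac12\,\mathbb E\ln\frac{\mathbf D(w\mid x_0)}{P(w)}\le\frac\beta2.\tag{3}$$

**Values in terms of gaps.** By induction, $0\le U_j\le1$ and $0\le U_j-U_{j-1}\le(1-\gamma)\gamma^{j-1}$. Since $(1-\gamma)r+\gamma U$ lies in $[0,1]$,
$$\Big|\sum_y\mathbf D(y\mid x,a)\big[(1-\gamma)r(y)+\gamma U(xay)\big]-U(x)+g(x,a)\Big|\le e(x,a)+(1-\gamma)\gamma^h.$$
Let $\sigma$ be any policy, and let $\mathbb E^\sigma$ denote expectation when it is followed from $x_t$. Apply the inequality at times $t+j$ for $j<h$, multiply by $\gamma^j$, and add. The terms in $U$ telescope. Replacing the last term $\gamma^hU(x_{t+h})$ with $\gamma^hv_\sigma(x_{t+h})$ changes the sum by at most $\gamma^h$. Therefore
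$$\Big|v_\sigma(x_t)-U(x_t)+\sum_{j<h}\gamma^j\,\mathbb E^\sigma g_{t+j}\Big|\le\sum_{j<h}\gamma^j\,\mathbb E^\sigma e_{t+j}+2\gamma^h.\tag{4}$$
From now on, let $t\le L-h$.

**The agent's value.** We have $\mathbb EC_t=\lambda\sum_{i\le1/\lambda}1/i\le\lambda(1+\ln(1/\lambda))$. The gap of a chosen action is at most the sum of $h$ tolerances. Also, $e\le\lambda+e^2/(4\lambda)$. Applying (4) to the agent gives
$$\mathbb E[U(x_t)-v_\pi(x_t)]\le2\gamma^h+h^2\lambda\Big(1+\ln\frac1\lambda\Big)+h\lambda+\frac1{4\lambda}\sum_{j<h}\mathbb Ee_{t+j}^2.\tag{5}$$

**The optimal value.** Let $\sigma$ be optimal, and let $\bar g_j=\max_{0\le i\le j}g_{t+i}$. For every $j<h$, we have $\gamma^j\bar g_j\le\sum_{i<h}\gamma^ig_{t+i}$. Average this over $j$, and use $e-z\le e^2/(4z)$ with $z=(\lambda+\bar g_j)/h$. On every trace,
$$\sum_{j<h}\gamma^j(e_{t+j}-g_{t+j})\le\sum_{j<h}\gamma^j\Big(e_{t+j}-\frac{\bar g_j}h\Big)\le\lambda+\frac h4\sum_{j<h}\frac{\gamma^j\,e_{t+j}^2}{\lambda+\bar g_j}.\tag{6}$$

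We now pass from $\sigma$ to the agent. Fix $x_t$, a trace $u$ of length $j<h$, and an action $a$. These determine $\bar g_j$ and $e_{t+j}$. The tolerance $C_t$ is independent of $x_t$, and
$$\Pr(C_t\ge\bar g_j)=\frac1{\max\{1,\lceil\bar g_j/\lambda\rceil\}}\ge\frac\lambda{\lambda+\bar g_j}.$$
On this event, every action along $ua$ is allowed by Line 8, whatever the other tolerances are. The agent therefore produces $ua$ with probability at least
$$\frac\lambda{\lambda+\bar g_j}\,K^{-(j+1)}\,\mathbf D(u\mid x_t).$$
The policy $\sigma$ produces it with probability at most $\mathbf D(u\mid x_t)$. Summing over $u$ and $a$,
$$\mathbb E^\sigma\Big[\frac{e_{t+j}^2}{\lambda+\bar g_j}\Big]\le\frac{K^{j+1}}\lambda\,\mathbb E[e_{t+j}^2\mid x_t].$$
Together with (4), (6) and $(\gamma K)^j\le\Gamma$, this gives
$$\mathbb E[v_*(x_t)-U(x_t)]\le2\gamma^h+\lambda+\frac{hK\Gamma}{4\lambda}\sum_{j<h}\mathbb Ee_{t+j}^2.\tag{7}$$

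**Summing.** Add (5) and (7), and sum over $t\le L-h$. Each $\mathbb Ee_i^2$ occurs for at most $h$ values of $t$, so its total coefficient is at most $h^2K\Gamma/(2\lambda)$. Fewer than $h$ steps remain, and each has loss at most one. Applying (3) and dividing by $L$ proves the lemma. ∎

### A.5 Proof of Theorem 2

**One epoch.** Let
$$\ell=\max\{1,\lceil4M\ln n\rceil\},\qquad L_0=\lceil(4M|Y|N_\ell)^2\rceil.$$
Then $L_0\ge\ell$ and $L_0\ge M\ge8h/\epsilon$. For $L\ge L_0$, Lemma 2 and $\ln(L+1)\le\sqrt L$ allow us to take $\beta=L/M$. Each of the four terms in Lemma 3 is then at most $\epsilon/8$.

Let $Z_L\in[0,L]$ be the total loss in epoch $L$. It is determined by the history at the end of the epoch. For $L\ge L_0$, its expectation given the history at the start is at most $\epsilon L/2$.

**All epochs.** By Azuma–Hoeffding,
$$\Pr\Big[\sum_{L=L_0}^J\Big(Z_L-\frac{\epsilon L}2\Big)>\frac{\epsilon J^2}8\Big]\le\exp\Big(-\frac{\epsilon^2J}{32}\Big).$$
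Let
$$J_0=\Big\lceil\max\Big\{\frac{16L_0}\epsilon,\ \frac{32}{\epsilon^2}\ln\frac{64}{\epsilon^2\delta}\Big\}\Big\rceil.$$
The probabilities above sum to at most $\delta$ over $J\ge J_0$. Suppose none of these events occurs, and let $T\ge J_0^2$. The first $T$ steps contain $J\ge J_0$ complete epochs and at most $J$ further steps, and $T\ge J^2/2$. Their total loss is at most
$$L_0^2+J+\frac{\epsilon T}2+\frac{\epsilon J^2}8\le\frac{\epsilon T}2+\frac{\epsilon J^2}4\le\epsilon T.$$
So we can take $T_0=J_0^2$.

**Size of the bound.** We have $h=O(\ln(1/\epsilon))$ and $1/\lambda=\widetilde O(1/\epsilon)$. If $\gamma K\le1$, then $\Gamma=1$ and $\kappa=2$. Otherwise,
$$\Gamma\le K\,(32/\epsilon)^{\ln K/\ln(1/\gamma)-1}.$$
In both cases $M=\widetilde O(\epsilon^{-\kappa})$. Finally,
$$N_\ell\le2|S|\,Kb\cdot n^{1+4M\ln(Kb)},$$
which gives the stated bound on $T_0$.

At time $t$ we have $L\le t+1$. One prediction takes time polynomial in $L$, $h$ and $|Y|$, and the lookahead tree has $O((K|Y|)^h)$ nodes. All numbers involved are rationals of length polynomial in $t$ and $(K|Y|)^h$. ∎

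### A.6 Proof of Lemma 4

Let $\Lambda'=1+\omega+\Lambda$, $F=h\Lambda'$, $p=\epsilon/(24\Lambda')$ and $J=\ell/h$. Cut the block into $J$ segments of length $h$.

The *score* of a segment is its total reward, plus $\Phi$ at its last observation, minus $\Phi$ at the observation preceding it. Since $0\le\phi(x)-\Phi(s(x))\le\omega$, the score of any segment that can occur lies in $[-F,F]$. On other segments we clip it to this interval. The scores of a block sum to the quantity in the lemma.

We define $\pi_s$ as follows. At the start of a segment, let $u$ be the trace of the block so far. With probability $p$, act uniformly throughout the segment. Otherwise, follow an $h$-step policy that maximises the expected score under $B_s(\cdot\mid u)$. This is a block policy.

Fix a possible history $x$ that ends in $s$, and consider the segment that starts at $xu$. Choosing maximising actions in (2) gives true expected score at least $h\bar r-\omega$. Let $e$ be the largest total variation distance, over $h$-step policies, between the distributions of the segment under $\mathbf D(\cdot\mid xu)$ and $B_s(\cdot\mid u)$. The two expected scores of any policy differ by at most $2Fe$. Since $h\bar r\le F$, the true expected score of $\pi_s$ in this segment is at least
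$$h\bar r-\omega-4Fe-2Fp.\tag{8}$$

Let $\mathrm{KL}^{\mathrm{unif}}$ be the divergence between the two distributions of the segment under uniform actions. No policy makes a partial trace more than $K^h$ times as likely as uniform actions do. The chain rule and Pinsker's inequality therefore give $e^2\le K^h\,\mathrm{KL}^{\mathrm{unif}}/2$.

Now apply the chain rule to the whole block $w$, generated by $\pi_s$, and keep only the terms from uniform segments. By domination,
$$p\sum_{\text{segments}}\mathbb E\,\mathrm{KL}^{\mathrm{unif}}\le\mathbb E\ln\frac{\mathbf D(w\mid x)}{B_s(w)}\le\ln n.$$
By Cauchy–Schwarz and the choice of $J$, the average of $\mathbb Ee$ over the segments is at most
$$\sqrt{\frac{K^h\ln n}{2pJ}}\le\sqrt{\frac{12}{31^3}}\cdot\frac\epsilon{\Lambda'}\le\frac\epsilon{48\Lambda'}.$$
Thus each of the three subtracted terms in (8) is at most $h\epsilon/12$ on average. Summing over the segments proves the lemma. ∎

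### A.7 Proof of Lemma 5

The learner runs exponential weights over deterministic block policies, computed by a standard recursion on the tree of traces (cf. Farina et al. [2022]).

**The learner.** A deterministic block policy $\sigma$ maps traces of length less than $\ell$ to actions. Every block policy is a mixture of these. Let $p=\xi/2$ and $\theta=pK^{-\ell}$.

In block $k$, the learner *explores* with probability $p$, by acting uniformly. Otherwise it follows a policy drawn from
$$q_k(\sigma)\propto\exp\Big(\frac1{\sqrt m}\sum_{i<k}\hat f_i(\sigma)\Big).$$
Here $\hat f_i(\sigma)=X_i$ if block $i$ explored and all its actions agree with $\sigma$, and $\hat f_i(\sigma)=0$ otherwise. Given the past, $\hat f_k(\sigma)$ has mean $\theta f_k(\sigma)$. We extend $f_k$ and $\hat f_k$ linearly to mixtures.

**Regret.** At most $N_\ell$ traces of length less than $\ell$ have $B_s(u)>0$. Policies that agree with $\sigma$ on these traces have the same estimates as $\sigma$, and they form at least a fraction $K^{-N_\ell}$ of all deterministic block policies. For a uniformly chosen $\sigma'$, it follows that
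$$\frac1{\sqrt m}\sum_k\hat f_k(\sigma)-N_\ell\ln K\le\ln\mathbb E_{\sigma'}\exp\Big(\frac1{\sqrt m}\sum_k\hat f_k(\sigma')\Big)\le\frac1{\sqrt m}\sum_k\hat f_k(q_k)+\frac18.$$
The second inequality applies Hoeffding's lemma once per block. Averaging over the components of $\pi$,
$$\sum_k\big(\hat f_k(\pi)-\hat f_k(q_k)\big)\le\sqrt m\,(N_\ell\ln K+1).$$

The terms on the left lie in $[-1,1]$ and have conditional means $\theta(f_k(\pi)-f_k(q_k))$. The conditional mean of $X_k$ is at least $f_k(q_k)-p$. Apply Azuma–Hoeffding to both sequences, setting the increments to zero for blocks that never occur. Except with probability $\delta'$, if all $m$ blocks occur, then
$$\sum_k\big(f_k(\pi)-X_k\big)\le pm+\frac{\sqrt m}\theta\,E,\qquad\text{where }E=N_\ell\ln K+1+3\sqrt{\ln(2/\delta')}.$$
This is at most $\xi m$ for $m=\lceil(2E/(\theta\xi))^2\rceil$. Since $K^\ell\le N_\ell$, this $m$ has the required size.

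**Computation.** For a trace $w$ of length $\ell$, let $Z(w)=\exp(\sum_iX_i/\sqrt m)$, where the sum is over earlier exploring blocks with trace $w$. For shorter traces, let
$$Z(u)=\frac1K\sum_a\prod_yZ(uay).$$
The weight of $\sigma$ is the product of $Z(w)$ over the traces $w$ that agree with it. Hence following a draw from $q_k$ amounts to choosing action $a$ after $u$ with probability proportional to $\prod_yZ(uay)$. We have $Z(u)=1$ unless $u$ is a prefix of an observed block, so at most $m(\ell+1)$ values need to be computed. ∎

### A.8 Proof of Theorem 3

Define
$$\Psi(s)=\bar r-\frac\epsilon2+\frac{\zeta\,\Phi(s)}\ell.$$
Since $\zeta H=\epsilon/4$, we have $\bar r-\epsilon/2\le\Psi\le\bar r-\epsilon/4\le1$. If $\pi_s$ is run from a possible history that ends in $s$, Lemma 4 gives
$$\mathbb E[\zeta G+(1-\zeta)\Psi(s')]-\Psi(s)=\zeta\,\mathbb E\Big[G+\frac{\Phi(s')-\Phi(s)}\ell-\Psi(s')\Big]\ge0.\tag{9}$$

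Call the blocks handled by one learner between restarts a *batch*. At most $T_1/(m\ell)+|S|\le22|S|/(\zeta\epsilon)$ batches begin. By Lemma 5 and a union bound, with probability at least $1-\delta$, every completed batch for every $s$ has mean payoff at least that of $\pi_s$ minus $\xi$. Assume this event.

**Optimism.** We claim that $V\ge\Psi$ at all times. This holds initially. If it holds throughout a batch for $s$, then by (9) the policy $\pi_s$ has expected payoff at least $\Psi(s)$ in each block of the batch. Thus $\bar X+\xi\ge\Psi(s)$, and the update preserves the claim.

**Rewards.** Let $N=\lfloor T_1/\ell\rfloor$. Write $s_k$ and $V_k$ for the observation and the table at the start of block $k\le N$.

The entry $V(s)$ is constant during a batch for $s$. So a completed batch contributes
$$m(V_{\mathrm{old}}(s)-\bar X)\le m\big(V_{\mathrm{old}}(s)-V_{\mathrm{new}}(s)+\xi\big)$$
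to $\sum_k(V_k(s_k)-X_k)$. Each entry decreases by at most one in total, and each observation has at most one incomplete batch. Hence
$$\sum_k\big(V_k(s_k)-X_k\big)\le\xi N+2m|S|.$$
Since the table decreases by at most $|S|$ in total, we also have
$$\sum_kV_k(s_{k+1})\le\sum_kV_k(s_k)+|S|+1.$$
Substituting $X_k=\zeta G_k+(1-\zeta)V_k(s_{k+1})$ and using optimism,
$$\zeta\sum_kG_k\ge\zeta\sum_kV_k(s_k)-\xi N-4m|S|\ge\zeta N\Big(\bar r-\frac{3\epsilon}4\Big)-4m|S|.$$
The total reward is therefore at least
$$T_1\Big(\bar r-\frac{3\epsilon}4\Big)-\ell-\frac{4m\ell|S|}\zeta\ \ge\ (\bar r-\epsilon)\,T_1,$$
by the choice of $T_1$. The bounds on $T_1$ and on the computation follow from Lemma 5. ∎
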